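# Structured principal component analysis and variance scanning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for sparse principal component analysis typically screen for coordinates with large sample variance and then refine a reduced eigenvector by thresholding. We show that the optimality of this recipe does not depend on sparsity. Under a spiked covariance model, let the signal have any rank and be drawn from any prior. Suppose that tests based on low-degree polynomials have a sample size threshold, and that degree $O(1/\varepsilon)$ attains it within a factor $p^{\varepsilon}$. We prove that screening the variances of polynomially many subspaces attains the same threshold. One fixed algorithm computes these subspaces from draws of the prior. For a single spike with enough symmetry, one multiplication and one thresholding step then estimate the eigenvector consistently. The proof rests on a new moment inequality, derived using von Neumann entropy.

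## 1. Introduction

When the number of features $p$ exceeds the sample size $n$, the leading eigenvectors of a covariance matrix can often be estimated only by exploiting their structure. Sparsity in a known basis is the best understood example. An eigenvector may also be a low-rank matrix, a combination of atoms from a redundant dictionary, or a word of a code. Its structure may even be known only through examples.

A standard setting for these questions is the spiked covariance model. We observe independent vectors $x_1,\dots,x_n\sim N_p(0,\Sigma)$, where

$$
\Sigma=I+\sum_{j=1}^m\lambda_j^2q_jq_j'=I+\theta V,\qquad \theta=\sum_{j=1}^m\lambda_j^2 . \tag{1.1}
$$

Thus $V$ is positive semidefinite with trace one. We describe structure by a prior $\pi$ on $V$, and assume $0<\theta\le1$.

For a single $k$-sparse spike, Johnstone and Lu [17] perform principal component analysis (PCA) on the coordinates with large sample variances. Ma [20] uses their estimator to start an iterative thresholding scheme with nearly optimal error rates. Both need $n\theta^2\gtrsim k^2\log p$, whereas exhaustive search needs only $k\log p$. For $k\le\sqrt p$, reductions from planted clique [4, 7] and low-degree calculations [13] indicate that no efficient method improves the exponent of $k$.

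Other structures have mostly been treated one at a time. General minimax rates are available [8], and so is a local analysis of projected power iteration on unions of subspaces [22]. The latter paper asks whether the algorithms and barriers of sparse PCA extend to other settings, and studies paths and trees in detail.

For a general prior, the power of low-degree polynomials is determined by the moments of the overlap $\operatorname{tr}(V_1V_2)$ of two independent draws [18]. This predicts a threshold $n\theta^2\approx\nu$, but it supplies no algorithm. The obvious attempt uses draws from the prior as test directions. An overlap of $1/\nu$ then requires $n\theta^2\gtrsim\nu^2$, which is $k^4$ in the sparse case.

In this paper, we show that variance screening reaches the predicted threshold once coordinates are replaced by suitable subspaces. Informally:

> Let $\pi$ be any prior. Suppose that, for every $\varepsilon>0$, all polynomials of bounded degree have bounded advantage when $n\theta^2\le\nu p^{-\varepsilon}$, and some polynomial of degree $O(1/\varepsilon)$ detects the signal when $n\theta^2\ge\nu p^{\varepsilon}$. Then, for every $\varepsilon>0$, scanning the variances of polynomially many subspaces detects the signal when $n\theta^2\ge\nu p^{\varepsilon}$.

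No basis, independence, sign symmetry or convexity is assumed. In particular, if a spectral method of fixed polynomial size attains the threshold with a polynomial margin, then so does a variance scan.

The closest results of this type concern particular families of priors. For spiked Wigner matrices with i.i.d. signal entries, approximate message passing is optimal among low-degree estimators [15, 21]. For a subgraph planted at a uniform position in a dense random graph, star counts are optimal among tests of constant degree [23]. In another direction, Hopkins et al. [16] reduce sum-of-squares algorithms to spectral methods whose matrix entries are low-degree polynomials. Our statistics are linear in the sample covariance matrix.

There are three contributions. First, we prove a moment inequality, valid for every prior, that turns rare large overlaps into a dense configuration of large overlaps. Second, we use it to construct an optimal library of subspaces in polynomial time, given only a sampler for the prior. Third, under a symmetry condition, we show that thresholding over this library estimates the eigenvector at the detection threshold.

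The results have two limitations. Optimality is relative to low-degree polynomials, a benchmark with known exceptions (see the discussion in [10]). Also, we have not been able to replace the degree $O(1/\varepsilon)$ by an arbitrary function of $\varepsilon$.

Section 2 frames the problem and gives the algorithms. Sections 3 and 4 treat their statistical properties and computational cost. Section 5 contains examples, and Section 6 the proofs.

## 2. Methodology

### 2.1. Notation

We write $A'$ for the transpose, $\langle A,B\rangle=\operatorname{tr}(A'B)$, and $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. A nonzero subspace $E\subset\mathbb R^p$ has dimension $d_E$ and orthogonal projection $P_E$. The prior conditioned on a measurable set $U$ is $\pi_U$.

All limits are taken as $p\to\infty$. The quantities $n,\theta,\pi,\nu$ may depend on $p$. Degrees, orders of moments, $\varepsilon$ and the tuning parameter $K$ stay fixed.

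### 2.2. Framing the problem

Let $\mathbb P_0$ be the law of the sample when $\Sigma=I$, and $\mathbb P_\pi$ its law under (1.1) with $V\sim\pi$. The *advantage* at degree $D$ is

$$
\operatorname{Adv}_D(\pi)=\sup\{\mathbb E_\pi f:\ \mathbb E_0f^2\le1,\ \deg f\le D\},
$$

where $f$ ranges over polynomials in the observations. A sequence of polynomials *detects* if $\mathbb E_0f^2=O(1)$ and $|f|\to\infty$ in $\mathbb P_\pi$-probability.

For independent $V_1,V_2\sim\pi$, define the overlap moments

$$
Z_t=Z_t(\pi)=\mathbb E\langle V_1,V_2\rangle^t .
$$

Overlaps lie in $[0,1]$. Since $Z_1=\|\mathbb EV\|_F^2\ge1/p$, Jensen's inequality gives $Z_t\ge p^{-t}$.

When $V=qq'$, the loss $L(q,\widehat q)$ is the squared sine of the angle between $q$ and $\widehat q$. It equals one if $\widehat q=0$.

### 2.3. A library of subspaces

The expected excess variance in a subspace $E$ is $\theta\langle P_E,V\rangle$, and the noise in its estimate is of order $\sqrt{d_E/n}$. We therefore look for subspaces on which $\langle P_E,V\rangle^2/d_E$ is large.

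**Algorithm 1 (Library construction).** The input is a sampler for $\pi$ and an integer $K$. Put $M=p^K$, and perform $M$ independent rounds of the following steps.

1. *Anchors.* Draw $J$ uniformly from $\{0,\dots,K-1\}$, and draw $V_1,\dots,V_J$ from $\pi$.
2. *Weighted average.* Draw $W_1,\dots,W_M$ from $\pi$, and form
$$\widehat B=\frac1M\sum_{i=1}^M W_i\prod_{j=1}^J\langle V_j,W_i\rangle .$$
3. *Leading subspaces.* For each eigenvalue $b$ of $\widehat B$, add to the library $\mathcal L$ the span of the eigenvectors with eigenvalues at least $b$.

The library contains $\mathbb R^p$, has at most $p^{K+1}$ members, and is independent of the data.

### 2.4. Scanning and thresholding

Let $S=n^{-1}\sum_ix_ix_i'$ and $\ell=(K+2)\log p$. Define the norm

$$
\|z\|_{\mathcal L}=\min\Big\{\sum_{E\in\mathcal L}\sqrt{d_E}\,\|z_E\|_2:\ z=\sum_Ez_E,\ z_E\in E\Big\}.
$$

For estimation we also use the covariance matrix $\widetilde S$ of a second, independent sample of size $n$ with the same $\Sigma$.

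**Algorithm 2 (Scanning and thresholding).**

1. *Variance scan.* Compute $\widehat m_E=\operatorname{tr}(P_ES)-d_E$ for all $E\in\mathcal L$. Select $E$ if $\widehat m_E\ge100\sqrt{d_E\ell/n}$. Reject $\Sigma=I$ if some subspace is selected. Otherwise return $\widehat q=0$.
2. *Reduced PCA.* Let $\widehat E$ be a selected subspace with the largest $\widehat m_E$. Let $u$ maximize $u'Su$ over unit vectors in $\widehat E$.
3. *Multiplication.* Set $y=(\widetilde S-I)u$.
4. *Thresholding.* With $\gamma=20\sqrt{\ell/n}$, return
$$\widehat q=\arg\min_z\ \tfrac12\|y-z\|_2^2+\gamma\|z\|_{\mathcal L}.$$

*Bibliographical note.* If $\mathcal L$ consists of the coordinate axes, step 1 is the screening of [17], and steps 3 and 4 are essentially one iteration of [20] with soft thresholding. In general, step 4 is atomic norm denoising, and we use the standard analysis from [5]. Weighting a second moment matrix by products of inner products is familiar in dictionary learning [1, 2], and is related to dependent random choice [14]. What is new is the guarantee for general priors.

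## 3. Statistical properties

Throughout, $\nu=\nu(p)$ is a sequence with $1\le\nu\le p$.

### 3.1. A special case

Let $G$ be a compact group of orthogonal matrices and $q_0$ a unit vector. Let $V=qq'$, where $q=gq_0$ and $g$ is Haar distributed on $G$. Here the usual moment calculation is enough to produce an algorithm.

**Theorem 3.1.** *Suppose that there is a constant $C_0$ such that, for every $t$ and all large $p$,*

$$
\nu^{-t}p^{-C_0}\le\mathbb E(q_0'gq_0)^{2t}\le\nu^{-t}p^{o(1)}. \tag{3.1}
$$

*Fix $\varepsilon\in(0,1)$ and a sufficiently large $K$.*

1. *If $n\theta^2\le\nu p^{-\varepsilon}$, then $\operatorname{Adv}_D\to1$ for every $D$.*
2. *If $n\theta^2\ge\nu p^{\varepsilon}$, then both error probabilities of the variance scan tend to zero.*
3. *If, in addition to the hypothesis of part 2, the stabilizer of $q_0$ fixes only the multiples of $q_0$, then $L(q,\widehat q)\to0$ in probability.*

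### 3.2. Assumptions

For a general prior, the two halves of (3.1) become the following conditions.

**Condition LB.** For every $t$, $Z_t(\pi)\le\nu^{-t}p^{o(1)}$.

**Condition UB.** There is a constant $C_0\ge1$ with the following property. For every $t$ and every sequence of sets $U$ with $\liminf\pi(U)>0$, we have $Z_t(\pi_U)\ge\nu^{-t}p^{-C_0}$ for all large $p$.

The next proposition shows that these express a low-degree lower bound and a matching upper bound.

**Proposition 3.1.** *Condition LB holds if and only if, for all $D$ and $\varepsilon>0$, $\operatorname{Adv}_D=O(1)$ whenever $n\theta^2\le\nu p^{-\varepsilon}$. In that case $\operatorname{Adv}_D\to1$ in this range.*

*Condition UB holds in each of the following cases, where $C\ge1$ is a constant.*

- (a) *For every $\varepsilon\in(0,1)$, polynomials of degree at most $C/\varepsilon$ detect along some sequence with $n\theta^2\le\nu p^\varepsilon$.*
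- (b) *For every $\varepsilon\in(0,1)$, along some such sequence, there is a symmetric matrix $\Psi$ of order at most $p^C$, with entries that are polynomials of degree at most $C$, such that $\mathbb E_0\|\Psi\|^2\le1$ and $\mathbb P_\pi(\|\Psi\|\ge p^{\varepsilon/C})\to1$.*
- (c) *Some library of at most $p^C$ subspaces contains, with $\pi$-probability tending to one, a member satisfying $\langle P_E,V\rangle^2\ge d_E\nu^{-1}p^{-o(1)}$.*
- (d) *The prior is the invariant law on an orbit of a compact group of orthogonal matrices, and $Z_t(\pi)\ge\nu^{-t}p^{-C}$ for every $t$ and all large $p$.*

Case (b) describes spectral methods. Case (c) shows that Condition UB is necessary if a library of fixed polynomial size is to attain $\nu$.

Estimation needs a further assumption, because the detectable part of $q$ may carry little of its length.

**Condition ST.** The signal is $V=qq'$. For almost every $q$, the only vectors fixed by all orthogonal maps that preserve $\pi$ and fix $q$ are the multiples of $q$.

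### 3.3. A key quantity

For independent $V_1,\dots,V_r,W_1,\dots,W_r\sim\pi$, define

$$
\Lambda_r(\pi)=\mathbb E\prod_{i=1}^r\prod_{j=1}^r\langle V_i,W_j\rangle .
$$

Suppose the overlap equals $1/\nu$ with probability $\beta$ and is otherwise negligible. If large overlaps behaved like independent edges of a random graph, $\Lambda_r^{1/r^2}$ would be about $\beta/\nu$. The next theorem says that, for suitable large $r$, it is nearly $1/\nu$. Thus rare large overlaps must cluster.

**Theorem 3.2.** *Let $\pi$ be any probability measure on $p\times p$ positive semidefinite matrices of trace one. Let $R\ge2$ and $s\ge1$ be integers, and put $t=R^{2^s}$. Then there is an integer $r$ with $R\le r\le\sqrt t$ such that*

$$
\Lambda_r^{1/r^2}\ \ge\ p^{-1/s}\left(\frac{Z_t^2}{Z_{2t-r}}\right)^{1/r}. \tag{3.2}
$$

This bound is nonasymptotic and needs none of the conditions above. The closest structural result we know is due to Barak, Kothari and Steurer [3]. They reweight any distribution on rank-one matrices so that its mean is nearly rank one, at a cost exponential in roughly $\sqrt p$. The conclusion we draw from (3.2) is weaker, but its cost is polynomial.

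### 3.4. Main results

**Theorem 3.3.** *Suppose that Conditions LB and UB hold. For each $\varepsilon\in(0,1)$ there is $K_0=K_0(\varepsilon,C_0)$ such that the following holds for every fixed $K\ge K_0$ whenever $n\theta^2\ge\nu p^\varepsilon$.*

1. *Both error probabilities of the variance scan tend to zero.*
2. *If Condition ST also holds, then with probability tending to one,*
$$
L(q,\widehat q)\le\left(\frac{\nu p^{\varepsilon/2}}{n\theta^2}\right)^{1/2}=o(1).
$$

Probabilities are taken over the prior, the library and the data. Part 1 allows the rank of $V$ to be random and to grow with $p$. The algorithms use neither $\nu$ nor $\theta$, and they need no description of the structure or its symmetries.

The result also applies to the additive Gaussian model $Y=\theta^{1/2}q+z$, where $z\sim N_p(0,I)$, the unit vector $q$ has any prior, and $\theta>0$ is unrestricted. This model includes spiked tensors and planted submatrices.

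**Corollary 3.1.** *In the additive model, let $\pi$ be the law of $qq'$. Proposition 3.1 holds with $\theta^2$ in place of $n\theta^2$. If Conditions LB and UB hold, $K\ge K_0$ and $\theta^2\ge\nu p^\varepsilon$, then the test that rejects when*

$$
\max_{E\in\mathcal L}\ d_E^{-1/2}\big(\|P_EY\|_2^2-d_E\big)>4\ell
$$

*has vanishing error probabilities.*

**Remark.** In Condition UB, $C_0$ may be replaced by any $C_t=t^{o(1)}$, with $K_0$ then depending on this sequence. Only the choice of $R$ in Section 6.3 changes. Whether the degree in Proposition 3.1(a) may be an arbitrary function of $\varepsilon$ remains open.

## 4. Computational complexity

We count arithmetic operations and treat draws from $\pi$ and symmetric eigendecompositions as primitives. Algorithm 1 uses $O(p^{2K})$ draws, $p^K$ eigendecompositions and $O(Kp^{2K+2})$ operations to form the averages. The scan evaluates at most $p^{K+1}$ traces, which can be done in parallel. Step 4 is a second-order cone program of polynomial size.

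The cost is therefore polynomial in $n$ and $p$ for each $\varepsilon$. Our bound on $K_0$ is doubly exponential in $1/\varepsilon$. The results identify which statistics suffice, and we make no claim that the construction is practical.

## 5. Examples

*Sparse vectors.* Let $q$ have $k$ entries equal to $\pm k^{-1/2}$, with uniform positions and signs. The supports of two draws share a hypergeometric number of coordinates, with mean $h=k^2/p$ and $j$th factorial moment at most $h^j$. Hence $Z_t\asymp k^{-2t}\max(h,h^t)$, and (3.1) holds with $\nu=\min(k^2,p)$. Condition ST also holds. The algorithms thus recover the known threshold exponent without being told the basis.

*Tensor products.* Overlap moments multiply under tensor products. So orbit priors satisfying (3.1) and the stabilizer condition are closed under this operation, with $\nu=\nu_1\nu_2$. For example, let $q$ be the vectorization of $ab'$, where $a\in\mathbb R^{p_1}$ is sparse as above and $b$ is uniform on the sphere of $\mathbb R^{p_2}$. Both detection and estimation succeed above $\nu=\min(k^2,p_1)\,p_2$.

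*Linear codes.* Let $q_i=(-1)^{c_i}/\sqrt p$, where $c$ is uniform in a binary linear code $\mathcal C$. Then

$$
Z_t=p^{-2t}\,\#\{(i_1,\dots,i_{2t}):e_{i_1}+\dots+e_{i_{2t}}\in\mathcal C^\perp\}.
$$

Whenever this count satisfies (3.1), a variance scan matches every bounded-degree test built from the parity checks. Condition ST holds if the automorphisms of $\mathcal C$ act transitively on the coordinates.

*Few overlap values.* Suppose an orbit prior has a bounded number of possible overlaps. Pass to a subsequence along which each has probability either $p^{-O(1)}$ or smaller than every power of $p$. Let $a$ be the largest overlap of the first kind. Since $Z_1\ge1/p$, we have $a\ge1/(2p)$ for large $p$. Then (3.1) holds automatically, with $\nu=\min(1/a,p)$.

## 6. Proof

### 6.1. Main ideas and outline of proof

The proof of Theorem 3.3 has three steps.

1. We normalize the square of the $t$th moment matrix of $V$ and study its partial traces. Their entropy per tensor factor is bounded, so it barely decreases between some $r$ and $r^2$. Arranging $r^2$ factors in a square then gives Theorem 3.2.
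2. A large value of $\Lambda_r$ forces the weighted averages of Algorithm 1 to correlate with most signals.
3. Gaussian concentration turns this property into the guarantees for Algorithm 2.

We use the following published facts.

- **(F1)** For symmetric $A,B$, we have $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ (Golden–Thompson). If $\omega\succeq0$ has trace one, then $\log\operatorname{tr}e^A\ge\operatorname{tr}(\omega A)-\operatorname{tr}(\omega\log\omega)$ (Gibbs). See [9].
- **(F2)** If $a_i\ge0$ and the $\xi_i$ are independent standard normals, then $|\sum a_i(\xi_i^2-1)|\le2\|a\|_2\sqrt x+2\|a\|_\infty x$ with probability at least $1-2e^{-x}$ [19, Lemma 1].
- **(F3)** For $d\le n$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+\sqrt{2x}$ of $\sqrt n$ with probability at least $1-2e^{-x}$ [11].
- **(F4)** A polynomial $\Psi$ of degree $D$ in Gaussian variables, with values in a normed space, satisfies $\mathbb E\|\Psi\|^{k}\le c(k,D)(\mathbb E\|\Psi\|^2)^{k/2}$ for $k\ge2$ [12, Section 3.2].
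- **(F5)** For a random signal $G$ with finite moments, observed in standard Gaussian noise, $\operatorname{Adv}_D^2=\sum_{d\le D}\mathbb E\langle G_1,G_2\rangle^d/d!$, where $G_1,G_2$ are independent copies [18].

### 6.2. Proof of Theorem 3.2

Let $\rho_j=\mathbb EV^{\otimes j}$, so that $\operatorname{tr}\rho_j^2=Z_j$. For $1\le j\le t$, put

$$
\omega_j=Z_t^{-1}\,\mathbb E\big[\langle V_1,V_2\rangle^{t-j}(V_1V_2)^{\otimes j}\big].
$$

This is a partial trace of $\rho_t^2/Z_t$, so it is positive semidefinite with trace one. Tracing out all but any $i$ factors of $\omega_j$ gives $\omega_i$. The entropy $H_j=-\operatorname{tr}(\omega_j\log\omega_j)$ satisfies

$$
0\le H_j\le j\log p. \tag{6.1}
$$

**Lemma 6.1.** *For $r\le t$ and $\eta>0$, the matrix $A=\rho_r+\eta I$ satisfies*

$$
H_r+2\operatorname{tr}(\omega_r\log A)\ge\log\big(Z_t^2/Z_{2t-r}\big).
$$

*Proof.* Let $X=V^{\otimes r}$, and let $v$ be the vectorization of $V^{\otimes(t-r)}$. Set

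$$
T=\mathbb E[X\otimes v'],\qquad \Gamma=\mathbb E[X\otimes vv'].
$$

For independent copies, $v_1'v_2=\langle V_1,V_2\rangle^{t-r}$. Therefore

$$
TT'=Z_t\,\omega_r,\qquad \|\Gamma\|_F^2=Z_{2t-r}.
$$

With $\tilde v=(1,v')'$, the block matrix $\begin{pmatrix}\rho_r&T\\T'&\Gamma\end{pmatrix}$ equals $\mathbb E[X\otimes\tilde v\tilde v']$ after a reordering of the basis. It is thus positive semidefinite, and remains so when $\rho_r$ is replaced by $A$. Taking the Schur complement gives $T'A^{-1}T\preceq\Gamma$.

Write the singular value decomposition as $T=\sum_i(Z_tw_i)^{1/2}a_ib_i'$, where the $w_i$ are the positive eigenvalues of $\omega_r$. Put $\beta_i=b_i'\Gamma b_i$. Then

$$
Z_tw_i\,a_i'A^{-1}a_i\le\beta_i,\qquad \sum_i\beta_i^2\le Z_{2t-r}.
$$

Jensen's inequality in the eigenbasis of $A$ gives

$$
a_i'(\log A)a_i\ge-\log(a_i'A^{-1}a_i)\ge\log(Z_tw_i/\beta_i).
$$

Multiply by $2w_i$, sum over $i$, and add $H_r=-\sum w_i\log w_i$. A second use of Jensen's inequality yields

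$$
H_r+2\operatorname{tr}(\omega_r\log A)\ge2\log Z_t-\sum_iw_i\log\frac{\beta_i^2}{w_i}\ge2\log Z_t-\log\sum_i\beta_i^2 . \qquad\square
$$

**Lemma 6.2.** *If $r^2\le t$, then*

$$
\log\Lambda_r\ge r\log\big(Z_t^2/Z_{2t-r}\big)-(rH_r-H_{r^2}).
$$

*Proof.* Index the factors of $(\mathbb R^p)^{\otimes r^2}$ by an $r\times r$ array. Let $A_{\rm row}$ be the tensor product of $r$ copies of $A$, one acting on each row. Define $A_{\rm col}$ likewise for the columns.

The matrix $\log A_{\rm row}+\log A_{\rm col}$ is a sum of $2r$ copies of $\log A$, each acting on one row or column. The partial trace of $\omega_{r^2}$ onto any row or column is $\omega_r$. By (F1) and Lemma 6.1,

$$
\begin{aligned}
\log\operatorname{tr}(A_{\rm row}A_{\rm col})
&\ge\log\operatorname{tr}\exp(\log A_{\rm row}+\log A_{\rm col})\\
&\ge H_{r^2}+2r\operatorname{tr}(\omega_r\log A)\\
&\ge H_{r^2}-rH_r+r\log\big(Z_t^2/Z_{2t-r}\big).
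\end{aligned}
$$

As $\eta\downarrow0$, we have $A_{\rm row}\to\mathbb E\bigotimes_{(i,j)}V_i$ and $A_{\rm col}\to\mathbb E\bigotimes_{(i,j)}W_j$. The trace of their product therefore tends to $\Lambda_r$. $\square$

To finish, put $r_i=R^{2^i}$ for $0\le i\le s$. By (6.1), the telescoping sum

$$
\sum_{i=0}^{s-1}\left(\frac{H_{r_i}}{r_i}-\frac{H_{r_{i+1}}}{r_{i+1}}\right)
$$

is at most $\log p$. So some $r=r_i$ with $i<s$ satisfies $rH_r-H_{r^2}\le r^2(\log p)/s$. Lemma 6.2 for this $r$ gives (3.2). $\square$

### 6.3. Properties of the library

Fix $\delta\in(0,1)$, and set

$$
s=\lceil4/\delta\rceil,\qquad R=\lceil4(2C_0+1)/\delta\rceil,\qquad t=R^{2^s}.
$$

**Proposition 6.1.** *Suppose that Conditions LB and UB hold and that $K\ge6t$. With $\pi$-probability tending to one, $V$ has the following property. A single round of Algorithm 1 produces, with probability at least $p^{-4t}$, a subspace $E$ such that*

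$$
\langle P_E,V\rangle^2\ge d_E\,\nu^{-1}p^{-4\delta}. \tag{6.2}
$$

*Proof.* For a tuple $\mathbf V=(V_1,\dots,V_j)$, define

$$
w(W)=\prod_{i\le j}\langle V_i,W\rangle,\qquad B(\mathbf V)=\mathbb E_{W\sim\pi}[w(W)W],\qquad N(\mathbf V)=\mathbb E_{W\sim\pi}w(W).
$$

Then $N(\emptyset)=1$ and $N(\mathbf V,V)=\langle B(\mathbf V),V\rangle\le N(\mathbf V)$. Put $a=\nu^{-1}p^{-\delta}\ge p^{-2}$. Call $\mathbf V$ *good for $V$* if

$$
N(\mathbf V)\ge p^{-2t}\qquad\text{and}\qquad\langle B(\mathbf V),V\rangle\ge aN(\mathbf V).
$$

*Good anchors are frequent.* Let $U$ be the set of $V$ such that, for every $0\le j<t$, a tuple drawn from $\pi^j$ is good for $V$ with probability less than $p^{-3t}$. We claim that $\pi(U)\to0$.

Suppose instead that $\pi(U)\ge c>0$ along a subsequence. For all large $p$ in this subsequence and all $r\le\sqrt t$, the two conditions give

$$
Z_t(\pi_U)\ge\nu^{-t}p^{-C_0},\qquad Z_{2t-r}(\pi_U)\le c^{-2}Z_{2t-r}(\pi)\le\nu^{r-2t}p .
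$$

Apply Theorem 3.2 to $\pi_U$. For some $r$ with $R\le r\le\sqrt t$,

$$
\Lambda_r(\pi_U)^{1/r^2}\ge\nu^{-1}p^{-1/s-(2C_0+1)/R}\ge ap^{\delta/2}.
$$

Let $\mathbf V\sim\pi_U^r$. Since $w\ge0$, we have $N(\mathbf V)\ge c\,\mathbb E_{W\sim\pi_U}w(W)$. Hence, for large $p$,

$$
\mathbb EN(\mathbf V)^r\ge c^r\Lambda_r(\pi_U)\ge2a^{r^2}.
$$

As $N\le1$, the event $N(\mathbf V)\ge a^r$ has probability at least $a^{r^2}$.

On this event, every initial segment of $\mathbf V$ has $N\ge a^r\ge p^{-2t}$. Also, one of the $r$ ratios $N(V_1,\dots,V_{j+1})/N(V_1,\dots,V_j)$ is at least $a$. So for some fixed $j<r$, the tuple $(V_1,\dots,V_j)$ is good for $V_{j+1}$ with probability at least $a^{r^2}/r$.

Averaging over $V_{j+1}$, we find $V\in U$ for which a tuple from $\pi^j$ is good with probability at least $c^ra^{r^2}/r$. This exceeds $p^{-3t}$ for large $p$, contradicting the definition of $U$.

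*Good anchors give a small Frobenius norm.* Let $\mathbf V$ be good for $V$, and abbreviate $B=B(\mathbf V)$ and $N=N(\mathbf V)$. Markov's inequality and Condition LB at order $\lceil(4t+2)/\delta\rceil$ show that

$$
\mathbb P\big(\langle W_1,W_2\rangle>p^\delta/\nu\big)\le p^{-4t-1}\le N^2/\nu
$$

for large $p$. Since $0\le w\le1$,

$$
\|B\|_F^2=\mathbb E\big[w(W_1)w(W_2)\langle W_1,W_2\rangle\big]\le2N^2p^\delta/\nu .
$$

Given the anchors, $\mathbb E\|\widehat B-B\|_F^2\le1/M$. With probability at least $1/2$, therefore, $\|\widehat B-B\|_F\le\sqrt{2/M}\le aN/2$. As $\|V\|_F\le1$, this implies

$$
\langle\widehat B,V\rangle\ge aN/2,\qquad\|\widehat B\|_F\le2N\sqrt{p^\delta/\nu}. \tag{6.3}
$$

For $V\notin U$, a round thus satisfies (6.3) with probability at least $p^{-3t}/(2K)\ge p^{-4t}$.

*From a matrix to a subspace.* Let $b_1\ge\dots\ge b_p$ be the eigenvalues of $\widehat B$, and put $b_{p+1}=0$. Write $\widehat B=\sum_d(b_d-b_{d+1})P_d$, where $P_d$ projects onto the first $d$ eigenvectors. Each $P_d$ with a nonzero coefficient corresponds to a subspace added in this round. Moreover,

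$$
\sum_d(b_d-b_{d+1})\sqrt d=\sum_db_d\big(\sqrt d-\sqrt{d-1}\big)\le\|\widehat B\|_F\sqrt{1+\log p}.
$$

By (6.3), one of these subspaces satisfies

$$
\frac{\langle P_E,V\rangle}{\sqrt{d_E}}\ge\frac{\langle\widehat B,V\rangle}{\|\widehat B\|_F\sqrt{1+\log p}}\ge\frac{\nu^{-1/2}p^{-3\delta/2}}{4\sqrt{1+\log p}}.
$$

This gives (6.2) for large $p$. $\square$

### 6.4. Proof of main results

**Proof of Theorem 3.3.** Take $\delta=\varepsilon/10$ and $K_0=6t$, with $t$ as in Section 6.3. Since $n\ge p^\varepsilon$, we have $1\le\ell\le n$ for large $p$. Put

$$
m_E=\theta\langle P_E,V\rangle,\qquad\sigma_E=\sqrt{d_E\ell/n}.
$$

All union bounds below use $|\mathcal L|e^{-\ell}\le1/p$.

*Detection.* Given $V$ and $\mathcal L$, the statistic $\operatorname{tr}(P_ES)$ is a weighted sum of $nd_E$ squared independent standard normals, with weights at most $2/n$. By (F2), with probability $1-O(1/p)$,

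$$
|\widehat m_E-m_E|\le8\sigma_E\qquad\text{for all }E\in\mathcal L. \tag{6.4}
$$

Under $\mathbb P_0$ the same bound holds with $m_E=0$, so nothing is selected.

Under $\mathbb P_\pi$, fix $V$ with the property in Proposition 6.1. Except with probability $\exp(-p^{K-4t})$, the library contains a subspace satisfying (6.2). Every such subspace has $m_E^2/\sigma_E^2\ge p^{6\delta}/\ell\to\infty$, so it is selected on the event (6.4). This proves part 1.

*Reduced PCA.* Now let $V=qq'$. On the event (6.4), a selected $E$ has $92\sigma_E\le m_E\le1$. Also, $m_{\widehat E}\ge(92/108)\,m_E$ for every selected $E$.

By (F3) and $\|\Sigma\|\le2$, with probability $1-O(1/p)$ every $E\in\mathcal L$ with $\sigma_E\le1/3$ satisfies $\|P_E(S-\Sigma)P_E\|\le18\sigma_E$. For $\widehat E$ this is at most $m_{\widehat E}/5$. Comparing the Rayleigh quotients of $u$ and $P_{\widehat E}q$ gives $\theta(u'q)^2\ge\frac35m_{\widehat E}$. Hence

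$$
|u'q|\ge\tfrac12\|P_Eq\|_2\qquad\text{for every selected }E. \tag{6.5}
$$

*Multiplication.* Write $y=y_0+e$, where $y_0=\theta(u'q)q$ and $e=(\widetilde S-\Sigma)u$. Condition on $q$, $\mathcal L$ and the first sample. Decompose the second sample as

$$
\tilde x_i=\frac{\Sigma u}{u'\Sigma u}\,\xi_i+\zeta_i,\qquad\xi_i=u'\tilde x_i .
$$

The $\zeta_i$ are independent of the $\xi_i$ and have covariance at most $2I$. Then

$$
e=\Big(\frac{\sum_i\xi_i^2}{n\,u'\Sigma u}-1\Big)\Sigma u+\frac1n\sum_i\xi_i\zeta_i .
$$

By (F2), with probability $1-2e^{-\ell}$, the first term has norm at most $8\sqrt{\ell/n}$ and $\sum\xi_i^2\le10n$. Given such $\xi_i$, the second term is Gaussian with covariance at most $(20/n)I$. By (F2) again, its projection on $E$ has squared norm at most $(20/n)\cdot5d_E\ell$, except with probability $2e^{-\ell}$.

So, with probability $1-O(1/p)$, we have $\|P_Ee\|_2\le18\sigma_E\le\gamma\sqrt{d_E}$ for all $E\in\mathcal L$. This means that $|e'z|\le\gamma\|z\|_{\mathcal L}$ for all $z$.

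*Thresholding.* Optimality of $\widehat q$ gives $(y-\widehat q)'z\le\gamma\|z\|_{\mathcal L}$ for all $z$, with equality at $z=\widehat q$. Therefore

$$
\|\widehat q-y_0\|_2^2=e'(\widehat q-y_0)-(y-\widehat q)'(\widehat q-y_0)\le2\gamma\|y_0\|_{\mathcal L}.
$$

It follows that

$$
L(q,\widehat q)\le\frac{\|\widehat q-y_0\|_2^2}{\|y_0\|_2^2}\le\frac{2\gamma\|q\|_{\mathcal L}}{\theta|u'q|}. \tag{6.6}
$$

*The norm of $q$.* Fix $q$ satisfying Condition ST and the property in Proposition 6.1. A round produces at most one subspace of each dimension. So there is a $d$ for which the following event $\mathcal A$ has probability $\beta\ge p^{-4t-1}$: the round produces a subspace $E$ of dimension $d$ with

$$
\|P_Eq\|_2^2\ge\mu:=\big(d\,\nu^{-1}p^{-4\delta}\big)^{1/2}.
$$

Set $z=P_Eq/\|P_Eq\|_2^2$ on $\mathcal A$, and $z=0$ otherwise. Then $q'z=1_{\mathcal A}$ and $\|z\|_2\le\mu^{-1/2}1_{\mathcal A}$.

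Let $g$ be orthogonal, preserve $\pi$ and fix $q$. Conjugating every draw by $g$ preserves the law of the round and maps $z$ to $gz$. Condition ST therefore gives $\mathbb Ez=\beta q$.

Let $\bar z$ be the sum of these vectors over the $M$ rounds, divided by $M\beta$. Then $\mathbb E\|\bar z-q\|_2^2\le1/(M\beta\mu)$, and $M\beta/p\to\infty$. By Chebyshev's inequality, with probability tending to one, $\|\bar z-q\|_2^2\le1/(p\mu)$ and $\mathcal A$ occurs in at least one and at most $2M\beta$ rounds. Since $\mathbb R^p\in\mathcal L$,

$$
\|q\|_{\mathcal L}\le\|\bar z\|_{\mathcal L}+\sqrt p\,\|\bar z-q\|_2\le3\sqrt{d/\mu}.
$$

A subspace arising from $\mathcal A$ satisfies (6.2) and is selected, so (6.5) gives $|u'q|\ge\sqrt\mu/2$. Substituting in (6.6),

$$
L(q,\widehat q)\le240\left(\frac{\ell d}{n\theta^2\mu^2}\right)^{1/2}=240\left(\frac{\ell\,\nu p^{4\delta}}{n\theta^2}\right)^{1/2}.
$$

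For large $p$ this proves part 2. $\square$

**Proof of Proposition 3.1.** The data matrix is standard Gaussian noise plus a signal $G$ whose rows, given $V$, are independent $N_p(0,\theta V)$. Let $\mu_i\ge0$ be the eigenvalues of $V_1V_2$. They sum to $\langle V_1,V_2\rangle$. Given $V_1,V_2$, the moment generating function of $\langle G_1,G_2\rangle$ near zero is

$$
\prod_i(1-x^2\theta^2\mu_i)^{-n/2}=\exp\Big(\frac n2\sum_{k\ge1}\frac{(x\theta)^{2k}}k\sum_i\mu_i^k\Big).
$$

Its coefficients lie between those of $\exp(nx^2\theta^2\sum\mu_i/2)$ and those of $(1-x^2\theta^2\sum\mu_i)^{-n/2}$. Put $\Delta_t=(n\theta^2)^tZ_t$. By (F5) and $Z_j\le Z_t^{j/t}$ for $j\le t$,

$$
1+\frac{\Delta_t}{2^tt!}\le\operatorname{Adv}_{2t}^2\le\sum_{j=0}^t\Delta_t^{j/t}. \tag{6.7}
$$

The assertions about Condition LB follow. We turn to Condition UB, and fix sets $U$ with $\liminf\pi(U)>0$.

(a) For $t\le C$, use $Z_t(\pi_U)\ge p^{-t}$. For $t>C$, take $\varepsilon=C/t$ and a detecting polynomial $f$ of degree at most $t$. Then $\mathbb E_{\pi_U}f^2\to\infty$, while $\mathbb E_0f^4=O(1)$ by (F4). So $\operatorname{Adv}_{2t}(\pi_U)\to\infty$. By (6.7), eventually $Z_t(\pi_U)\ge(n\theta^2)^{-t}\ge\nu^{-t}p^{-C}$.

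(b) Take $k=\lceil C^2/\varepsilon\rceil$ and $f=p^{-C}\operatorname{tr}\Psi^{2k}$. Then $\mathbb E_0f^2\le\mathbb E_0\|\Psi\|^{4k}=O(1)$ by (F4), and $\mathbb P_\pi(f\ge p^C)\to1$. The degree of $f$ is at most $4C^3/\varepsilon$, so (a) applies.

(c) One subspace $E$ serves every $V$ in a set $T\subset U$ with $\pi_U(T)\ge p^{-C}/2$. Then

$$
Z_1(\pi_T)\ge\langle P_E,\mathbb E_{\pi_T}V\rangle^2/d_E\ge\nu^{-1}p^{-o(1)}.
$$

Since $Z_t(\pi_U)\ge\pi_U(T)^2Z_1(\pi_T)^t$, we may take $C_0=2C+1$.

(d) The quantity $\mathbb E_{W\sim\pi}\langle V,W\rangle^t$ is constant on the orbit. By the Cauchy–Schwarz inequality,

$$
Z_t(\pi)=\big\langle\mathbb E_{\pi_U}V^{\otimes t},\mathbb E_\pi V^{\otimes t}\big\rangle\le\sqrt{Z_t(\pi_U)Z_t(\pi)} .
$$

Hence $Z_t(\pi_U)\ge Z_t(\pi)$. $\square$

Theorem 3.1 follows from Proposition 3.1 and Theorem 3.3.

**Proof of Corollary 3.1.** By (F5), $\operatorname{Adv}_{2t}^2=\sum_{d\le2t}\theta^d\,\mathbb E(q_1'q_2)^d/d!$. Every term is nonnegative, since $\mathbb E(q_1'q_2)^d=\|\mathbb Eq^{\otimes d}\|_2^2$. With $\Delta_t=\theta^{2t}Z_t$, the sum lies between $1+\Delta_t/(2t)!$ and $\sum_{d\le2t}\Delta_t^{d/(2t)}$. These bounds replace (6.7) in the preceding proof.

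By (F2), with probability $1-O(1/p)$, we have $|\|P_Ez\|_2^2-d_E|\le4\ell\sqrt{d_E}$ for all $E\in\mathcal L$. This controls the error under the null. Under the alternative, Proposition 6.1 with $\delta=\varepsilon/10$ supplies, with probability tending to one, a subspace $E\in\mathcal L$ independent of $z$ such that $m:=\theta\|P_Eq\|_2^2\ge p^{3\delta}\sqrt{d_E}$. Then

$$
\|P_EY\|_2^2-d_E\ge m-O_P(\sqrt m)-4\ell\sqrt{d_E},
$$

which exceeds $4\ell\sqrt{d_E}$ with probability tending to one. $\square$
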